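# Exact conditions for the stability of KKT points in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Durea, Dutta and Tammer proved that, under the Mangasarian–Fromovitz condition, limits of approximate KKT points of a smooth vector problem are KKT points. They assume solid cones and weak\* sequentially compact dual balls, and for a positive limiting tolerance they need a finite dimensional objective space. We determine all ordered Banach spaces in which each of these two conclusions holds for every smooth problem satisfying that condition. At tolerance zero the exact condition is strictly weaker than sequential normal compactness of the ordering cone. At positive tolerance it is weak\* countable compactness of the positive part of the dual sphere. We also find the exact conditions under a Robinson-type condition and under asymptotic regularity, and in the latter case the best constant for the loss of accuracy in the limit.

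**Key words:** vector optimization · approximate KKT points · constraint qualifications · ordering cones · separable quotients

**Mathematics Subject Classification (2020):** 90C29 · 90C48 · 46B40

## 1 Introduction

An algorithm usually stops at a point where the KKT conditions hold only up to a tolerance, so one needs to know what limits of such points satisfy. For vector problems with $C^1$ data, Durea, Dutta and Tammer [7, Theorem 2.4] gave the following answer. Let $x_n$ be $\mu_n$-KKT points converging to a point $\bar x$ where the Mangasarian–Fromovitz condition holds. Suppose that the ordering cone $K\subset Y$ and the constraint cone $Q\subset Z$ have interior points, and that the unit balls of $Y^*$ and $Z^*$ are weak\* sequentially compact. Then:

(i) if $\mu_n\to0$, then $\bar x$ is a KKT point;

(ii) if $\mu_n\to\varepsilon>0$ and $\dim Y<\infty$, then $\bar x$ is an $\varepsilon$-KKT point.

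Work on sequential optimality conditions [2] has since identified the weakest qualification conditions for statements of type (i). This was done for nonlinear programs in [3], for finitely many objectives under conic constraints in [20], and for scalar problems in Banach spaces in [5].

When $Y$ is infinite dimensional there is a further obstacle: the normalized multipliers of the objective can lose norm in a weak\* limit. The usual remedies, which keep the limit nonzero, are dual compactness [14], sequential normal compactness [12] and finite codimensionality conditions [6, 11]. We claim no novelty for the sufficiency of such hypotheses in (i). Approximate KKT points in infinite dimensions are also the subject of [10], which we could not consult.

We characterize the pairs $(Y,K)$ for which (i), respectively (ii), holds for all $C^1$ problems satisfying a given qualification condition. The answers, whose terms are defined in Sections 2 and 3, are as follows.

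| Qualification condition | Exact condition for (i) | Exact condition for (ii) |
|---|---|---|
| Mangasarian–Fromovitz | $(L)$ | $(CC)$ |
| Robinson type | $(C)$ | $(CC)$ |
| Asymptotic regularity | $(SNC)$ | $(CC)$ |

Here $(CC)\Rightarrow(SNC)\Rightarrow(C)\Rightarrow(L)$, and $(SNC)$ is sequential normal compactness. In particular, (i) can hold even when the approximate multipliers tend weak\* to zero. The exact multiplier is then obtained from linear or conic combinations of them. Assertion (ii) holds for the natural cone of $\ell^\infty$ and for some cones without interior points, but it fails for the Lorentz cone of an infinite dimensional Hilbert space.

Section 2 treats the Mangasarian–Fromovitz condition and contains the main result. Section 3 treats the weaker qualification conditions and gives a sharp quantitative estimate. Section 4 decides our conditions for concrete cones and relates $(L)$ to the separable quotient problem.

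## 2 The Mangasarian–Fromovitz case

All spaces are real. Throughout, $Y$ is a Banach space and $K\subsetneq Y$ is a closed convex cone. We put
$$K^*:=\{y^*\in Y^*\mid y^*\ge0\text{ on }K\},\qquad S_K:=\{y^*\in K^*\mid\|y^*\|=1\}.$$
A *problem* consists of normed spaces $X,Z$, a closed convex cone $Q\subset Z$ and $C^1$ maps $f:X\to Y$, $g:X\to Z$:
$$(\mathcal P)\qquad\text{minimize } f(x)\ \text{ s.t. }\ x\in M:=\{x\in X\mid g(x)\in-Q\}.$$
Products carry the sum norm unless stated otherwise, and we write $y^*A$ for $y^*\circ A$.

The definition in [7] has no complementarity requirement. To cover it together with the usual definition, we fix a parameter $\sigma\in\{0,1\}$. All results hold for both values.

**Definition 2.1** *For $\varepsilon,\delta\ge0$, let $T(\varepsilon,\delta)$ be the set of $x\in M$ for which there are $y^*\in S_K$ and $z^*\in Q^*$ with*
$$\|y^*\nabla f(x)+z^*\nabla g(x)\|\le\varepsilon,\qquad\sigma|z^*(g(x))|\le\delta.$$
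*The elements of $T(\varepsilon):=T(\varepsilon,0)$ are the $\varepsilon$-KKT points. Let $\widetilde T(\varepsilon)$ be the set of limits of sequences $x_n\in T(\mu_n,\delta_n)$ with $\mu_n\to\varepsilon$ and $\delta_n\to0$. The problem is $\varepsilon$-stable at $\bar x\in M$ if $\bar x\in\widetilde T(\varepsilon)$ implies $\bar x\in T(\varepsilon)$.*

For $\sigma=0$, assertions (i) and (ii) of the introduction are exactly $0$-stability and $\varepsilon$-stability.

Given $\bar x\in M$, put $A:=\nabla f(\bar x)$, $B:=\nabla g(\bar x)$ and $b:=\sigma g(\bar x)$. We consider the conditions

$(MF)$ there is $\bar u\in X$ with $B\bar u+b\in-\operatorname{int}Q$;

$(R)$ there is $c>0$ with $c\|z^*\|\le\|z^*B\|+|z^*(b)|$ for all $z^*\in Q^*$.

Under $(MF)$, the cone $Q$ contains a ball of some radius $r>0$ centered at $-(B\bar u+b)$. Hence
$$r\|z^*\|\le-z^*(B\bar u+b)\qquad\forall z^*\in Q^*,\tag{1}$$
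and $(R)$ follows.

To a sequence $s=(y_n^*)$ in $S_K$ we attach the sets
$$\operatorname{Cl}(s):=\bigcap_n\operatorname{cl}^*\{y_k^*\mid k\ge n\},$$
$$\operatorname{Co}(s):=\bigcap_n\operatorname{cl}^*\operatorname{cone}\{y_k^*\mid k\ge n\},\qquad \operatorname{Li}(s):=\bigcap_n\operatorname{cl}^*\operatorname{span}\{y_k^*\mid k\ge n\}.$$
Here $\operatorname{cl}^*$ is the $w^*$ closure and $\operatorname{cone}$ is the convex conic hull. The set $\operatorname{Cl}(s)$ of $w^*$ cluster points is nonempty, and it equals $\{0\}$ exactly when $s$ is $w^*$-null. Our assumptions on $K$ are:

$(L)$ $\operatorname{Li}(s)\cap K^*\ne\{0\}$ for every sequence $s$ in $S_K$;

$(C)$ $\operatorname{Co}(s)\neq\{0\}$ for every sequence $s$ in $S_K$;

$(SNC)$ $\operatorname{Cl}(s)\ne\{0\}$ for every sequence $s$ in $S_K$;

$(CC)$ $\operatorname{Cl}(s)\cap S_K\neq\emptyset$ for every sequence $s$ in $S_K$.

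Thus $(CC)$ says that $S_K$ is $w^*$ countably compact. Since $\operatorname{Cl}(s)\subset\operatorname{Co}(s)\subset\operatorname{Li}(s)\cap K^*$, each condition implies those listed before it.

**Lemma 2.2** *Assume $(R)$ at $\bar x\in\widetilde T(\varepsilon)$. Then there are $s=(y_n^*)\subset S_K$ and a bounded sequence $(z_n^*)\subset Q^*$ with*
$$\limsup_n\|y_n^*A+z_n^*B\|\le\varepsilon,\qquad z_n^*(b)\to0.\tag{2}$$
*For each $y^*\in\operatorname{Cl}(s)$ there is $z^*\in Q^*$ with $\|y^*A+z^*B\|\le\varepsilon$ and $z^*(b)=0$.*

**Proof.** Take $x_n\to\bar x$ as in Definition 2.1, with multipliers $y_n^*,z_n^*$. The functionals $v_n:=z_n^*\nabla g(x_n)$ are bounded, and $(R)$ gives
$$c\|z_n^*\|\le\|v_n\|+\sigma|z_n^*(g(x_n))|+\|z_n^*\|\big(\|\nabla g(x_n)-B\|+\|g(x_n)-g(\bar x)\|\big).\tag{3}$$
So $(z_n^*)$ is bounded, and (2) follows from the continuity of $\nabla f$, $\nabla g$ and $g$. Given $y^*\in\operatorname{Cl}(s)$, some subnet of $(y_n^*,z_n^*)$ converges $w^*$ to a pair $(y^*,z^*)$ with $z^*\in Q^*$. The $w^*$ lower semicontinuity of the norm finishes the proof. □

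The next lemma handles the case in which no nonzero cluster point exists. Its biorthogonal construction comes from the theory of $w^*$-basic sequences and separable quotients [8, 18, 19].

**Lemma 2.3** *Every $w^*$-null sequence in $S_K$ has a subsequence $s=(y_k^*)$ such that, for every $y\in Y$:*

*(a) if $\sum_k|y_k^*(y)|<\infty$, then $y^*(y)=0$ for all $y^*\in\operatorname{Li}(s)$;*

*(b) if $\sum_k\max\{-y_k^*(y),0\}<\infty$, then $y^*(y)\ge0$ for all $y^*\in\operatorname{Co}(s)$.*

**Proof.** Denote the given sequence by $(y_n^*)$, and let $F\subset Y^*$ be a finite dimensional subspace. We claim that $\liminf_n\operatorname{dist}(y_n^*,F)\ge1/2$. Otherwise, along a subsequence, $\|y_n^*-p_n\|\le d<1/2$ with $p_n\in F$ and $p_n\to p$ in norm. Then $\|p\|\ge1-d$, whereas $w^*$ lower semicontinuity gives $\|p\|\le d$. This proves the claim.

The number $\operatorname{dist}(y_n^*,F)$ is the norm of the restriction of $y_n^*$ to the common kernel of $F$. We can therefore choose inductively a subsequence, relabeled $(y_k^*)$, and vectors $e_k\in Y$ such that
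$$\|e_k\|\le3,\quad y_k^*(e_k)=1,\quad y_j^*(e_k)=0\ \ (j<k),\quad|y_j^*(e_k)|\le2^{-j}\ \ (j>k).$$
The operator $U:\ell^1\to\ell^1$ given by $(Ua)_j:=y_j^*(\sum_ka_ke_k)$ satisfies $\|U-I\|\le1/2$, so $\|U^{-1}\|\le2$. Consequently, for each $a\in\ell^1$ there is $h\in Y$ with
$$y_k^*(h)=a_k\quad\forall k,\qquad\|h\|\le6\|a\|_1.\tag{4}$$

For (a), apply (4) with $a_k=-y_k^*(y)$ for $k\ge n$ and $a_k=0$ for $k<n$. This gives $h_n\to0$ with $y_k^*(y+h_n)=0$ for all $k\ge n$. Every $y^*\in\operatorname{Li}(s)$ then vanishes at each $y+h_n$, hence at $y$.

For (b), use $a_k=\max\{-y_k^*(y),0\}$ for $k\ge n$ instead. Then $h_n\to0$ and $y_k^*(y+h_n)\ge0$ for $k\ge n$. So $y^*(y+h_n)\ge0$ for every $y^*\in\operatorname{Co}(s)$, and we let $n\to\infty$. □

We can now prove the main result.

**Theorem 2.4** *Let $K\subsetneq Y$ be a closed convex cone in a Banach space.*

*(i) Every problem is $0$-stable at every feasible point satisfying $(MF)$ if and only if $K$ satisfies $(L)$.*

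*(ii) Let $\varepsilon>0$. Every problem is $\varepsilon$-stable at every feasible point satisfying $(MF)$ if and only if $K$ satisfies $(CC)$.*

*In both parts, if the condition on $K$ fails, there is a counterexample on a Banach space with a linear objective and one scalar linear constraint.*

**Proof.** *Sufficiency in (i).* Let $(MF)$ hold at $\bar x\in\widetilde T(0)$, and take the sequences of Lemma 2.2. If $(y_n^*)$ has a nonzero cluster point $y^*$, we divide the corresponding pair $(y^*,z^*)$ by $\|y^*\|$ and obtain $\bar x\in T(0)$.

Otherwise $(y_n^*)$ is $w^*$-null. By (1) and (2),
$$r\|z_n^*\|\le y_n^*(A\bar u)-(y_n^*A+z_n^*B)(\bar u)-z_n^*(b)\to0.$$
Hence $\|y_n^*A\|\to0$. Pass to a subsequence with $\sum_n\|y_n^*A\|<\infty$, and then to a subsequence $s$ as in Lemma 2.3. By $(L)$ there is $y^*\in\operatorname{Li}(s)\cap S_K$. Lemma 2.3(a) gives $y^*(Au)=0$ for all $u\in X$. Thus $\bar x\in T(0)$, with multipliers $(y^*,0)$.

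*Sufficiency in (ii).* Apply Lemma 2.2 to a cluster point belonging to $S_K$.

*A family of test problems.* Let $E$ be a Banach space and $J:E\to Y$ a bounded linear operator. Put
$$X=E\times\mathbb R,\quad f(u,t)=Ju,\quad g(u,t)=t,\quad Q=\mathbb R_+,\quad\bar x=0.$$
Then $(MF)$ holds, and $\bar x\in T(\mu)$ if and only if $\|y^*J\|\le\mu$ for some $y^*\in S_K$.

*Necessity in (i).* Let $s=(y_n^*)\subset S_K$ satisfy $\operatorname{Li}(s)\cap K^*=\{0\}$. Let $E$ be the Banach space of all $y\in Y$ for which
$$|y|:=\max\{\|y\|,\ \sup_nn|y_n^*(y)|\}<\infty,$$
and let $J$ be the inclusion. Then $\|y_n^*J\|\le1/n$, so $\bar x\in\widetilde T(0)$.

Suppose that $y^*\in K^*$ and $y^*J=0$. The space $E$ contains $Y_n:=\bigcap_{k\ge n}\ker y_k^*$ for each $n$. Hence $y^*\in Y_n^\perp=\operatorname{cl}^*\operatorname{span}\{y_k^*\mid k\ge n\}$ for each $n$, which forces $y^*=0$. Therefore $\bar x\notin T(0)$.

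*Necessity in (ii).* Let $s=(y_n^*)\subset S_K$ have no cluster point in $S_K$. Since $K^*$ is $w^*$-closed, all its cluster points have norm less than one. Put $\theta_n=n/(n+1)$ and
$$H:=\{p\in Y^*\mid\|p\|\le1/2\}\cup\{\pm\theta_ny_n^*\mid n\ge1\}\cup\operatorname{Cl}(s)\cup(-\operatorname{Cl}(s)).$$
The sequence $(\theta_ny_n^*)$ has the same cluster points as $s$, so $H$ is $w^*$-compact. Every element of $H$ has norm less than one.

Let $E$ be $Y$ with the equivalent norm $|y|:=\max_{p\in H}p(y)$, and let $Jy:=\varepsilon y$. Then $\|y_n^*J\|\le\varepsilon/\theta_n$, so $\bar x\in\widetilde T(\varepsilon)$.

Suppose that $\|y^*J\|\le\varepsilon$, that is, $y^*(y)\le\max_{p\in H}p(y)$ for all $y$. View $Y$ as a subspace of $C(H)$. By the Hahn–Banach theorem, $y^*$ has a linear extension to $C(H)$ dominated by the maximum functional. This extension is positive and takes the value one at the constant function one. It is therefore represented by a Radon probability measure $\nu$ on $H$. The dual norm is $w^*$ lower semicontinuous, hence Borel, and
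$$\|y^*\|\le\int_H\|p\|\,d\nu(p)<1.$$
Thus $y^*\notin S_K$, and $\bar x\notin T(\varepsilon)$. □

Under $(MF)$, and more generally under $(R)$, a failure of stability is only a failure of attainment.

**Corollary 2.5** *Let $K$ be arbitrary, let $\varepsilon\ge0$, and assume $(R)$ at $\bar x\in M$. Then $\bar x\in\widetilde T(\varepsilon)$ if and only if $\bar x\in T(\mu,\delta)$ for all $\mu>\varepsilon$ and $\delta>0$.*

**Proof.** One implication follows from (2). For the other, take $x_n=\bar x$. □

**Remark 2.6** Theorem 2.4 contains [7, Theorem 2.4], also when $Y$ is incomplete. Indeed, completing $Y$ and closing $K$ changes neither $K^*$ nor $T$. If $K$ contains a ball with center $e$ and radius $r$, then $y^*(e)\ge r$ on $S_K$, so $(SNC)$ holds. If $\dim Y<\infty$, then $(CC)$ holds. No sequential compactness of dual balls is needed.

## 3 The case of weaker qualification conditions

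Condition $(R)$ does not require $Q$ to have interior points, so it allows equality constraints. When $X$ and $Z$ are Banach spaces, it follows from Robinson's condition $0\in\operatorname{int}(b+B(X)+Q)$ [16] by the Robinson–Ursescu open mapping theorem.

**Theorem 3.1** *Every problem is $0$-stable at every feasible point satisfying $(R)$ if and only if $K$ satisfies $(C)$. For each $\varepsilon>0$, the corresponding assertion on $\varepsilon$-stability is equivalent to $(CC)$.*

**Proof.** The second statement follows from Lemma 2.2 and Theorem 2.4(ii), since $(MF)$ implies $(R)$.

Assume $(C)$, and let $(R)$ hold at $\bar x\in\widetilde T(0)$. As before, we may suppose that the sequence $(y_n^*)$ of Lemma 2.2 is $w^*$-null. Passing to subsequences, we arrange that the numbers
$$\eta_k:=\|y_k^*A+z_k^*B\|+|z_k^*(b)|$$
are summable and that $s=(y_k^*)$ has the properties in Lemma 2.3. Choose $y^*\in\operatorname{Co}(s)\cap S_K$. It suffices to show that
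$$(-y^*A,0)\in D:=\{(z^*B,z^*(b))\mid z^*\in Q^*\}.$$

Let $\widehat X$ be the completion of $X$, and extend $A$ and the elements of $X^*$ to it. By $(R)$, a bounded net in $D$ comes from a bounded net in $Q^*$, and the latter has a subnet converging $w^*$ in $Q^*$. So $D$ contains the $w^*$ limits of its bounded nets. By the Krein–Šmulian theorem, the convex cone $D$ is $w^*$-closed in $(\widehat X\times\mathbb R)^*$.

If $(-y^*A,0)\notin D$, separation gives $(u,t)\in\widehat X\times\mathbb R$ with
$$y^*(Au)<0,\qquad(z^*B)(u)+tz^*(b)\le0\quad\forall z^*\in Q^*.$$
It follows that
$$y_k^*(Au)\ge(y_k^*A+z_k^*B)(u)+tz_k^*(b)\ge-\eta_k(\|u\|+|t|).$$
Lemma 2.3(b) now gives $y^*(Au)\ge0$, a contradiction.

Conversely, let $s=(y_n^*)\subset S_K$ satisfy $\operatorname{Co}(s)=\{0\}$. Take $X=Z=Y\times\mathbb R$, $f(y,t)=y$, $g(y,t)=-(y,t)$, $\bar x=0$ and
$$Q:=\{(y,t)\mid\|y\|\le t,\ \ y_n^*(y)+t/n\ge0\ \ \forall n\}.$$
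Condition $(R)$ holds because $B=-I$. The multipliers $y_n^*$ and $(y_n^*,1/n)\in Q^*$ show that $\bar x\in T(1/n)$, so $\bar x\in\widetilde T(0)$.

If $\bar x\in T(0)$, then $(y^*,0)\in Q^*$ for some $y^*\in S_K$. Whenever $y_k^*(y)\ge0$ for all $k\ge n$, we have $(y,n\|y\|)\in Q$, and hence $y^*(y)\ge0$. The bipolar theorem gives $y^*\in\operatorname{Co}(s)=\{0\}$, which is impossible. □

We next allow unbounded constraint multipliers. Put $N:=\{z^*B\mid z^*\in Q^*,\ z^*(b)=0\}$ and consider the asymptotic regularity condition

$(AR)$ if $x_n\in M$, $x_n\to\bar x$, $z_n^*\in Q^*$, $\sigma z_n^*(g(x_n))\to0$ and $v_n:=z_n^*\nabla g(x_n)$ is bounded, then every $w^*$ cluster point of $(v_n)$ lies in $N$.

This adapts the sw-AKKT regularity of [5, Definition 4.4] to feasible sequences and cluster points. Estimate (3) and a passage to subnets show that $(R)$ implies $(AR)$.

Under $(AR)$, accuracy can really be lost in the limit. To measure the loss, define
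$$\rho(\bar x):=\inf\{\mu\mid\bar x\in T(\mu)\},\qquad\gamma(K):=\inf_s\ \sup\{\|y^*\|\mid y^*\in\operatorname{Cl}(s)\},$$
where $s$ ranges over the sequences in $S_K$.

**Theorem 3.2** *(i) Every problem is $0$-stable at every feasible point satisfying $(AR)$ if and only if $K$ satisfies $(SNC)$. For each $\varepsilon>0$, the corresponding assertion on $\varepsilon$-stability is equivalent to $(CC)$.*

*(ii) Let $\varepsilon>0$. If $(AR)$ holds at $\bar x\in\widetilde T(\varepsilon)$, then*
$$\gamma(K)\,\rho(\bar x)\le\varepsilon.$$
*For every $K$, the number $\gamma(K)$ is the largest constant for which this holds for all problems.*

**Proof.** Let $(AR)$ hold at $\bar x\in\widetilde T(\varepsilon)$, where $\varepsilon\ge0$. Take $x_n$, $s=(y_n^*)$ and $z_n^*$ from Definition 2.1. The sequence $v_n=z_n^*\nabla g(x_n)$ is bounded. For each $y^*\in\operatorname{Cl}(s)$, a subnet of $(y_n^*,v_n)$ therefore converges $w^*$ to a pair $(y^*,v)$ with
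$$v\in N,\qquad\|y^*A+v\|\le\varepsilon.$$
Normalizing a nonzero $y^*$ gives $\bar x\in T(\varepsilon/\|y^*\|)$. This proves both sufficiency statements and the inequality in (ii). The necessity of $(CC)$ follows from Theorem 2.4(ii).

Now fix $s=(y_n^*)\subset S_K$ and put $\beta:=\sup\{\|y^*\|\mid y^*\in\operatorname{Cl}(s)\}$. We construct a problem such that
$$(AR)\text{ holds at }\bar x,\qquad\bar x\in\widetilde T(\beta),\qquad\rho(\bar x)=1.\tag{5}$$

Let $\Gamma$ be the closed unit ball of $Y$, let $E=\ell^1(\Gamma)$, and define $P:E\to Y$ by $Pu=\sum_{y\in\Gamma}u(y)y$. Then $\|y^*P\|=\|y^*\|$ for all $y^*\in Y^*$. Let $\tau$ be the projection of $\mathbb R$ onto $[-\beta,\beta]$, and define $w_n\in E^*=\ell^\infty(\Gamma)$ by
$$w_n(y):=y_n^*(y)-\tau(y_n^*(y)).$$
Then $\|w_n\|=1-\beta$ and $\|y_n^*P-w_n\|\le\beta$. For each $y\in\Gamma$ we have $\limsup_n|y_n^*(y)|\le\beta$. So $w_n\to0$ pointwise on $\Gamma$, and hence in the $w^*$ topology.

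Choose nonzero $C^1$ functions $\varphi_n\ge0$ supported in $(2^{-n-1},2^{-n})$, with $|\varphi_n|,|\varphi_n'|\le2^{-n}$. On $X=E\times\mathbb R$ the function
$$h(u,t):=\sum_n\varphi_n(t)\langle w_n,u\rangle$$
is $C^1$ and can be differentiated termwise. Take $f(u,t)=Pu$, $g=(h,-h)$, $Q=\mathbb R_+^2$ and $\bar x=0$. Since $B=0$, we have $N=\{0\}$ and $\rho(\bar x)=1$.

Let $(u,t)$ be feasible, that is, $h(u,t)=0$. For each $n$, either $\langle w_n,u\rangle=0$ or $\varphi_n(t)=0$. In the second case also $\varphi_n'(t)=0$, because $\varphi_n\geq 0$. Hence
$$\nabla h(u,t)=\Big(\sum_n\varphi_n(t)w_n,\,0\Big),$$
with at most one nonzero term. So the nonzero members of a sequence $(v_j)$ as in $(AR)$ have the form $\lambda_j(w_{n_j},0)$ with $n_j\to\infty$. Such members occur only if $\beta<1$, and then $(\lambda_j)$ is bounded. Thus $(v_j)$ is $w^*$-null and $(AR)$ holds.

Finally, choose $t_n$ with $\varphi_n(t_n)>0$. The multipliers $y_n^*$ and $(0,1/\varphi_n(t_n))$ show that $(0,t_n)\in T(\beta)$. This proves (5).

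If $(SNC)$ fails, we can take $\beta=0$, and (5) contradicts $0$-stability. If $\gamma'>\gamma(K)$, choose $s$ and $\beta'$ with $\beta<\beta'<\gamma'$, and multiply $f$ by $\varepsilon/\beta'$. Then $\bar x\in\widetilde T(\varepsilon)$, while $\gamma'\rho(\bar x)=\gamma'\varepsilon/\beta'>\varepsilon$. □

In reflexive spaces the qualification condition cannot be weakened further.

**Proposition 3.3** *Fix $X,Z,Q,g$ and $\bar x\in M$. Suppose that $X$ is reflexive or that $N$ is $w^*$-closed. Let $Y=\ell^\infty$ and $K=\ell^\infty_+$. Then $(AR)$ holds if and only if the problem is $0$-stable at $\bar x$ for every bounded linear $f$.*

**Proof.** We have $y^*(\mathbf 1)=1$ on $S_K$, so $(SNC)$ holds and Theorem 3.2 gives one implication.

Assume stability. If $v$ lies in the norm closure of $N$, then the objective $f(x)=-v(x)\mathbf 1$ has $\bar x\in\widetilde T(0)$, and stability gives $v\in N$. Under either hypothesis, the convex cone $N$ is therefore $w^*$-closed.

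Suppose that a sequence $(v_n)$ as in $(AR)$ has a cluster point outside $N$. By separation and passage to a subsequence, there is $u\in X$ with $v_n(u)\ge1$ for all $n$ and $w(u)\le0$ for all $w\in N$. Put $f(x):=(-v_n(x))_n$. The coordinate functionals show that $\bar x\in\widetilde T(0)$. However, $(y^*A+w)(u)\le-1$ for all $y^*\in S_K$ and $w\in N$. So $\bar x\notin T(0)$, a contradiction. □

The proof in [7] uses $(MF)$ through its dual form,

$(MF)^*$ $\quad z^*\in Q^*,\ z^*B=0,\ z^*(b)=0\ \Longrightarrow\ z^*=0$,

together with $\operatorname{int}Q\neq\emptyset$. The exact substitute for this interiority assumption is again $(L)$.

**Proposition 3.4** *For a closed convex cone $Q\subsetneq Z$ in a Banach space, the following are equivalent:*

*(a) $Q$ satisfies $(L)$;*

*(b) $(MF)^*$ implies $(R)$, for all $X$, $g$ and $\bar x\in M$;*

*(c) every scalar problem ($Y=\mathbb R$, $K=\mathbb R_+$) with constraint cone $Q$ is $0$-stable wherever $(MF)^*$ holds.*

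**Proof.** Assume (a) and $(MF)^*$. If $(R)$ fails, there are $z_n^*\in S_Q$ with $\sum_n(\|z_n^*B\|+|z_n^*(b)|)<\infty$. By $(MF)^*$ their only cluster point is zero. Lemma 2.3(a) and $(L)$ then give $z^*\in S_Q$ with $z^*B=0$ and $z^*(b)=0$, a contradiction. So (a) implies (b). Theorem 3.1 shows that (b) implies (c).

Suppose that (a) fails. The proof of Theorem 2.4(i) gives $J:E\to Z$ and $z_n^*\in S_Q$ such that $\|z_n^*J\|\le1/n$, while $z^*J\ne0$ for all $z^*\in S_Q$. By the uniform boundedness principle, there is $z_0\in Z$ with $\sqrt n\,z_n^*(z_0)\ge1$ for infinitely many $n$.

Take $X=E\times\mathbb R$, $f(u,t)=-t$, $g(u,t)=Ju+tz_0$ and $\bar x=0$. Then $(MF)^*$ holds. For the indices just found, the multipliers $z_n^*/z_n^*(z_0)$ show that $\bar x\in T(1/\sqrt n)$. An exact multiplier would satisfy $z^*J=0$ and $z^*(z_0)=1$, which is impossible. So (c) fails. □

## 4 The case of concrete ordering cones

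The cone $K$ is *dually compact* if there is a finite set $F\subset Y$ with $\|y^*\|\le\max_{y\in F}y^*(y)$ on $K^*$; see [14] and [20, Remark 3.11]. Equivalently, $0\notin\operatorname{cl}^*S_K$.

**Proposition 4.1** *Let $Y$ be weakly compactly generated, for instance separable or reflexive. Then each of $(L)$, $(C)$ and $(SNC)$ is equivalent to dual compactness of $K$.*

**Proof.** Dual compactness implies $(SNC)$, so it remains to show that $(L)$ fails when $0\in\operatorname{cl}^*S_K$. We use two consequences of the Amir–Lindenstrauss theorem [1]. First, the dual ball is an Eberlein compact, so $w^*$ closures of its subsets are attained by sequences. Second, there is a linearly dense set $\Gamma\subset Y$ on which every functional has countable support.

Take a $w^*$-null sequence $(y_n^*)\subset S_K$. All its terms vanish outside one countable part of $\Gamma$. A diagonal subsequence therefore satisfies $\sum_n|y_n^*(e)|<\infty$ for all $e\in\Gamma$. By Lemma 2.3(a), a further subsequence $s$ has $\operatorname{Li}(s)=\{0\}$. □

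Thus $0$-stability under $(MF)$ can fail for the natural cones of $c_0$, $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$. Each of these spaces admits a $w^*$-null sequence of positive functionals of norm one.

**Example 4.2** (a) Suppose that some $e\in Y$ satisfies $y^*(e)=\|y^*\|$ on $K^*$. Then $S_K$ is $w^*$-compact, so $(CC)$ holds. This covers the natural cones of $L^\infty$ and of $C(\Omega)$ with $\Omega$ compact. It also covers every solid cone after renorming: if $K$ contains a ball with center $e$ and radius $r$, use the dual norm $\max\{r\|y^*\|,|y^*(e)|\}$.

(b) Let $Y=\mathbb R\times\ell^2$ with its Hilbert norm, and let $K=\{(t,u)\mid t\ge\|u\|\}$. Elements of $S_K$ have first coordinate at least $1/\sqrt2$, and $(1,e_n)/\sqrt2\to(1,0)/\sqrt2$ weakly. So $(CC)$ fails and $\gamma(K)=1/\sqrt2$. Hence the assumption $\dim Y<\infty$ in [7, Theorem 2.4(ii)] cannot simply be deleted.

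(c) Let $Y$ be the space of bounded, countably supported functions on an uncountable set, with the supremum norm and the natural cone. Given $(y_n^*)\subset S_K$, choose a norming sequence for each $y_n^*$, and let $I$ be the countable union of all their supports. Then $y_n^*(\chi_I)=1$ for all $n$, so $(CC)$ holds. Every finite subset of $Y$ is annihilated by a point evaluation. So $K$ is not dually compact, and in particular it has empty interior.

The next result shows that sequential normal compactness is not necessary for stability under $(MF)$ or $(R)$. A related phenomenon, the existence of normalized $w^*$-null sequences without strongly normal subsequences, is established in [9].

**Proposition 4.3** *Let $Y$ be the Orlicz sequence space of the convex function $\Phi(t)=te^{1-1/t}$, $\Phi(0)=0$. Thus $Y$ consists of all sequences $y$ with*
$$\|y\|:=\inf\Big\{\lambda>0\ \Big|\ \sum_k\Phi(|y_k|/\lambda)\le1\Big\}<\infty.$$
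*Its natural cone satisfies $(C)$ but not $(SNC)$.*

**Proof.** The coordinate functionals lie in $S_K$, and they are $w^*$-null because $Y\subset c_0$. So $(SNC)$ fails.

For $y^*\in K^*$ put $m(y^*):=\sup_ky^*(e_k)$, where $e_k$ are the unit vectors. We first prove that
$$(u_n^*)\subset S_K,\quad\liminf_nm(u_n^*)=0\quad\Longrightarrow\quad(u_n^*)\text{ is not }w^*\text{-null}.\tag{6}$$
Pass to a subsequence with $m(u_j^*)\le\Phi(1/j)/4$. Choose $a^j\ge0$ with $\|a^j\|\le1$ and $u_j^*(a^j)\ge3/4$. At most $1/\Phi(1/j)$ coordinates of $a^j$ exceed $1/j$, and none exceeds one. Replacing those coordinates by zero gives a vector $d^j$ with $u_j^*(d^j)\ge1/2$.

Since $\Phi(t/2)\le e^{-j}\Phi(t)$ for $0\le t\le1/j$, the coordinatewise supremum $y:=\sup_jd^j$ satisfies
$$\sum_k\Phi(y_k/2)\le\sum_j\sum_k\Phi(d^j_k/2)\le\sum_je^{-j}<1.$$
So $y\in Y$ and $u_j^*(y)\ge1/2$ for all $j$. This proves (6).

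Let $\lambda_j$ be the norm of a sum of $j$ distinct unit vectors. Then $j\Phi(1/\lambda_j)=1$, so $\lambda_j\to\infty$ and $\lambda_j/j=e^{1-\lambda_j}\to0$. In particular, $y^*(e_k)\to0$ for every $y^*\in K^*$.

Now let $s=(y_n^*)\subset S_K$. To show that $\operatorname{Co}(s)\ne\{0\}$, we may assume that $s$ is $w^*$-null. By (6), there is $\alpha\in(0,1)$ with $m(y_n^*)>\alpha$ for all large $n$. The numbers $y_n^*(e_k)$ tend to zero in each index separately. We can therefore pass to a subsequence, and choose disjoint finite intervals $I_j\subset\mathbb N$ and indices $k_j\in I_j$, such that
$$y_j^*(e_k)\le2^{-j}\alpha\quad(k\notin I_j),\qquad y_j^*(e_{k_j})>\alpha.$$
Put $p_j:=\sum_{i=j+1}^{2j}y_i^*$. Then $m(p_j)\le2$, and evaluation at $\sum_{i=j+1}^{2j}e_{k_i}$ gives $\|p_j\|\ge\alpha j/\lambda_j\to\infty$. By (6), the sequence $p_j/\|p_j\|$ has a nonzero $w^*$ cluster point. This point belongs to $\operatorname{Co}(s)$. □

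We finish with a cone for which $(L)$ becomes a classical property of the space. We use two known facts.

- A Banach space has an infinite dimensional separable quotient if and only if it contains an increasing sequence of proper closed subspaces with dense union [18].
- An infinite dimensional Banach space has such a quotient if it is reflexive, or if its dual contains $\ell^1$; see [13, 4].

Saxon and Wilansky [18] also characterize these spaces by the existence of proper dense operator ranges. The argument for Theorem 2.4(i) can be viewed as an ordered version of that equivalence.

**Proposition 4.4** *Let $Y$ be infinite dimensional and let $K=\mathbb R_+e$ with $e\ne0$. Then $K$ satisfies $(L)$ if and only if $Y$ has no infinite dimensional separable quotient. In that case $K$ does not satisfy $(C)$.*

**Proof.** Suppose that proper closed subspaces $Y_n$ increase and have dense union. Choose unit functionals $y_n^*\in Y_n^\perp$, with signs such that $y_n^*(e)\ge0$. This sequence $s$ has $\operatorname{Li}(s)=\{0\}$, so $(L)$ fails.

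Conversely, suppose that $(L)$ fails for $s=(y_n^*)$. The subspace $\operatorname{Li}(s)$ meets the half-space $K^*$ only at zero, so it is $\{0\}$. The proper closed subspaces $\bigcap_{k\ge n}\ker y_k^*$ then have dense union. This proves the equivalence.

Now suppose that $Y$ has no such quotient. Then $Y^*$ is not reflexive and does not contain $\ell^1$. By the Eberlein–Šmulian theorem and Rosenthal's $\ell^1$ theorem [17], it contains a weakly Cauchy sequence that is not weakly convergent. Subtracting the $w^*$ limit gives a $w^*$-null sequence that is not weakly null. After passing to a subsequence, normalizing and possibly changing all signs, we obtain a $w^*$-null sequence $s=(y_n^*)\subset S_K$ and $\xi\in Y^{**}$ with $\xi(y_n^*)\ge1$ for all $n$.

Put $C_n:=\{\sum_{k\ge n}a_ky_k^*\mid a\in\ell^1_+\}$. Every such representation of $y^*\in C_n$ satisfies $\sum_{k\ge n}a_k\le\|\xi\|\|y^*\|$. The map $a\mapsto\sum_ka_ky_k^*$ is the adjoint of an operator from $Y$ to $c_0$. Hence $C_n$ meets each closed ball in a $w^*$-compact set, and $C_n$ is $w^*$-closed by the Krein–Šmulian theorem. Thus $\operatorname{Co}(s)\subset\bigcap_nC_n$. For $y^*\in\operatorname{Co}(s)$ and $y\in Y$ we get
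$$|y^*(y)|\le\|\xi\|\|y^*\|\sup_{k\ge n}|y_k^*(y)|\to0.$$
So $\operatorname{Co}(s)=\{0\}$, and $(C)$ fails. □

**Remark 4.5** Consider the statement: *if a Banach space ordered by a ray makes all problems $0$-stable under $(MF)$, then it is finite dimensional.* By Theorem 2.4 and Proposition 4.4, it is equivalent to a positive answer to the separable quotient problem. According to the preprint [15], that problem is independent of ZFC, relative to the consistency of a measurable cardinal. None of our proofs uses [15]. We have separated $(L)$ from $(C)$ only in spaces without infinite dimensional separable quotients, and we do not know whether they can be separated in ZFC.
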